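\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Rey}{\mathit{Re}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[$H^\infty$ stabilization of a Kolmogorov cascade]{Global $H^\infty$ stabilization of a Kolmogorov cascade in the sabra shell model, and its cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the sabra shell model with its standard coefficients, a unit force on the first shell and small viscosity $\nu=1/\Rey$. We construct a steady state with the Kolmogorov spectrum, and prove that it has an unstable eigenvalue of the order of the inverse Kolmogorov time. We then solve the nonlinear $H^\infty$ problem for this state, for initial data and disturbances of any size, by a switching feedback on the first $N\ge2$ shells. If $M\ge N$ is the Kolmogorov shell, the optimal attenuation level is $2^{(M-N)^2/3}$ up to a factor polynomial in $\Rey$, for both the nonlinear and the linearized system. Thus two shells suffice, but with a fixed number of large scale shells the best level is $\Rey^{\frac3{16}\log_2\Rey+O(1)}$. For the linearized system, four shells at the Kolmogorov scale give a polynomial level.
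\end{abstract}
\maketitle

\section{Introduction}
Shell models describe a turbulent velocity field by one complex amplitude for each octave of wave numbers. They keep the quadratic, energy conserving and scale invariant structure of the Navier--Stokes equations. They are therefore a natural setting in which to ask how well a cascade can be controlled from its large scales as the Reynolds number grows.

\subsection{The sabra model and the control problem}
With the standard parameters $k_n=2^n$, $a=1$, $b=c=-\frac12$, the sabra model of \cite{Lvov} reads
\begin{multline}\label{sabra}
\dot u_n+\nu k_n^2u_n=i\big(k_{n+1}u_{n+2}u_{n+1}^*-\tfrac12k_nu_{n+1}u_{n-1}^*+\tfrac12k_{n-1}u_{n-1}u_{n-2}\big)\\+f_n+U_n+w_n,\qquad n\ge1,
\end{multline}
where $u_0=u_{-1}=0$. Throughout, $|f_1|=1$, $f_n=0$ for $n\ge2$, and $\Rey=1/\nu$. The state space is $H=\ell^2(\mathbb C)$, with norm $|\cdot|$. The disturbance $w\in L^2(0,\infty;H)$ is unknown, and the control satisfies $U_n=0$ for $n>N$.

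A \emph{controller} is a rule which assigns a locally square integrable control to each initial state $u^0$ and disturbance $w$, so that $U|_{[0,t]}$ depends only on $u^0$ and $w|_{[0,t]}$. This includes all static and dynamic feedback laws. The controller \emph{attains the level} $\gamma$ at a steady state $u_e$ if, for some finite function $\beta$,
\begin{equation}\label{hinf}
\int_0^\infty\big(|u-u_e|^2+|U|^2\big)\,dt\le\gamma\int_0^\infty|w|^2\,dt+\beta(u^0)\qquad\text{for all }u^0,w.
\end{equation}
Let $\gamma_N$ be the infimum of the attainable levels. Let $\gamma_N^{\rm lin}$ be the same quantity for the system linearized at $u_e$.

Biswas and Dharmatti \cite{BD} introduced the $H^\infty$ problem for the sabra model. They treat the linearized system by a Riccati equation above a threshold level, and the nonlinear system for small data and disturbances. Their work follows the local theory for the Navier--Stokes equations \cite{BS,BT,DRT}. It leaves open whether \eqref{hinf} can hold globally, and how the threshold depends on $\nu$ and $N$. The closest work we know on the second question is that of Lauga and Bewley \cite{LB}, who found that stabilizability deteriorates with the Reynolds number in a linear Ginzburg--Landau model.

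The steady states relevant to turbulence are those which carry an energy flux to the dissipation scale. For the related GOY model they were studied numerically and asymptotically in \cite{BLLP,SKL,KLS}. In particular, Kadanoff, Lohse and Sch\"orghofer \cite{KLS} observed real unstable eigenvalues for phase perturbations throughout the inertial range. The rigorous instability results of \cite{CLT2} for the sabra model concern steady states supported on isolated shells, which carry no flux. For the dyadic model the steady cascade is a global attractor \cite{CF}.

We construct a steady cascade for \eqref{sabra} and answer both questions for it.

\begin{thm}\label{main}
There are constants $\nu_0,C>0$ with the following property. Let $0<\nu<\nu_0$, and let $M=\lfloor\frac34\log_2\Rey\rfloor$ be the Kolmogorov shell. Then \eqref{sabra} with $U=w=0$ has a steady state $u_e$ such that:
\begin{enumerate}
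\item $C^{-1}\le k_n^{1/3}|u_{e,n}|\le C$ for $n\le M$, and $C^{-1}\le\nu\sum k_n^2|u_{e,n}|^2\le C$.
\item The linearization at $u_e$ has a real eigenvalue in $[C^{-1}\nu^{-1/2},C\nu^{-1/2}]$.
\item For $2\le N\le M$, both $\gamma=\gamma_N$ and $\gamma=\gamma_N^{\rm lin}$ satisfy
\[
\nu^{C}\,2^{(M-N)^2/3}\le\gamma\le\nu^{-C}\,2^{(M-N)^2/3}.
\]
\item The level $\gamma=\nu^{-C}2^{(M-N)^2/3}$ is attained, with $\beta=\gamma|u^0-u_e|^2$, by a switching state feedback. It satisfies $|U(t)|\le\nu^{-C}$ and $u(t)\to u_e$ for all $u^0$ and $w$. For the linearized system this level is attained by a linear feedback acting only on the shells $\max(1,N-3),\dots,N$. The same linear feedback gives \eqref{hinf} for \eqref{sabra} when $u^0-u_e$ and $w$ are sufficiently small.
\end{enumerate}
\end{thm}

For fixed $N\ge2$ the theorem gives
\[
\log_2\gamma_N=\tfrac3{16}(\log_2\Rey)^2+O(\log\Rey).
\]
The level is polynomial in $\Rey$ if and only if $M-N=O(\sqrt{\log\Rey})$. The exponent has a simple meaning. The controller has to oppose an instability at the Kolmogorov frequency. A signal of that frequency, passing from shell $n-2$ to shell $n$, is reduced by the ratio $2^{-2(M-n)/3}$ of the turnover rates. The product of these ratios is about $2^{-(M-N)^2/6}$.

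The proof uses the numerical values of the coefficients, and we make no claim for other values. We also do not claim that $u_e$ is unique. The instability is detected by a sign change of an Evans function, written in terms of $2\times2$ minors. The controller combines four known ideas: the Brunovsk\'y form \cite{Br}, motion along a path of steady states \cite{CT}, flat outputs \cite{FLMR}, and switching between a local and a global law \cite{Pr}. The main point is to carry these out with only polynomial losses.

Section 2 contains the functional setting. In Section 3 we construct the steady state, prove its instability and stabilize it. In Section 4 we determine the $H^\infty$ level, first for the linearized and then for the nonlinear system.

\section{Functional setting}
We regard $H$ as a real Hilbert space with $(x,y)=\re\sum x_ny_n^*$, and ``linear'' means real linear. Let $\phi_n$ be the canonical sequences, $P_N$ the projection onto the first $N$ shells, and $H_N=P_NH$. Put $(Ax)_n=k_n^2x_n$, $V=D(A^{1/2})$ and $\|x\|=|A^{1/2}x|$. The letters $c,C$ denote positive constants independent of $\nu$, $N$ and the shell index. We write $a\asymp b$ if $cb\le a\le Cb$. We set
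\[
q=2^{-2/3},\qquad\varphi=\tfrac12(1+\sqrt5),\qquad\zeta=\tfrac12(1+i\sqrt7).
\]

The nonlinearity commutes with $u_n\mapsto e^{i\theta_n}u_n$ whenever $\theta_{n+1}=\theta_n+\theta_{n-1}$. So we may assume $f=-i\phi_1$. Put $x(t)=i\nu^{-1}u(t/\nu)$, and replace $U,w$ by $i\nu^{-2}U(t/\nu)$, $i\nu^{-2}w(t/\nu)$. Then
\begin{equation}\label{model}
\dot x+Ax=Q(x)+G\phi_1+U+w,\qquad G=\nu^{-2},
\end{equation}
where
\[
Q(x)_n=-k_{n+1}x_{n+2}x_{n+1}^*+\tfrac12k_nx_{n+1}x_{n-1}^*+\tfrac12k_{n-1}x_{n-1}x_{n-2}.
\]
This changes the levels by a factor between $1$ and $G$. It is therefore enough to work with \eqref{model} for large $G$.

Let $Q(x,y)$ be the symmetric bilinear form of $Q$. Its $n$th component involves only the shells $j$ with $|j-n|\le2$. Directly from the definition,
\begin{equation}\label{Q}
(Q(x),x)=0,\qquad|Q(x,y)|\le C\|x\||y|,\qquad\|Q(x,y)\|\le C\|x\|\|y\|,
\end{equation}
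and $|(Q(y),\psi)|\le C\|\psi\||y|^2$.

\begin{thm}[{\cite[Theorems 2 and 3]{CLT}}]
For initial data in $H$ and a force in $L^2(0,T;V')$, the sabra model has a unique weak solution in $C([0,T];H)\cap L^2(0,T;V)\cap H^1(0,T;V')$.
\end{thm}
The same Galerkin proof applies when a bounded linear feedback is added.

\section{Internal stabilization}
By a steady state we mean a pair $(g,X)$, with $g\ge0$ and $X\in V$ real, such that
\begin{equation}\label{steady}
AX=Q(X)+g\phi_1.
\end{equation}
It is \emph{positive} if all $X_n>0$, and \emph{laminar} if $X=g\phi_1/4$. For $n\ge1$ put
\[
D_n=k_n^2X_n^2,\qquad T_n=k_nX_{n-1}X_nX_{n+1},\qquad\Pi_n=\sum_{j\ge n}D_j.
\]
Let $M(g)=\lfloor\frac38\log_2g\rfloor$, so that $M(G)$ is the Kolmogorov shell.

\begin{thm}\label{exist}
Every steady state with all $X_n\ge0$ is positive or laminar. Moreover, there is $g_0>2$ such that the following hold.

{\rm(a)} For every $G\ge g_0$ there is a compact connected set $\mathcal C\subset[0,G]\times V$ of nonnegative steady states which contains $(0,0)$ and a point $(G,X^e)$. Its points with $g\ge g_0$ are positive.

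{\rm(b)} Let $(g,X)$ be any positive steady state with $g\ge g_0$, and $M=M(g)$. Then $\|X\|\asymp k_M^2$. For each fixed $j$, with constants depending on $j$,
\begin{equation}\label{K41}
k_nX_n\asymp k_M^2q^{M-n},\qquad1\le n\le M+j.
\end{equation}
Also $T_{n+1}\le2T_n$ for $n\ge2$, and
\begin{equation}\label{flux}
\big|T_n\|X\|^{-2}-\tfrac23\big|\le C\big(2^{-n}+2^{(n-M)/20}\big),\qquad1\le n\le M.
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: an auxiliary problem.} Consider \eqref{steady} with the convention $X_0=0$ replaced by $X_0=s\in[0,1]$. Put $T_0=2gX_1$. Multiplying the $n$th equation by $X_n$, and summing, we get
\begin{equation}\label{bal}
D_n=\tfrac12(T_n+T_{n-1})-T_{n+1},\qquad\Pi_n=T_n+\tfrac12T_{n-1}\qquad(n\ge1).
\end{equation}
In particular $\|X\|^2=2sX_1X_2+gX_1$, so $\|X\|\le g$.

Suppose that $X_n=0$, with $n\ge1$ minimal. Then $\Pi_n=0$ by \eqref{bal}, so all later components vanish. The $n$th equation leaves two cases: $n=1$, $g=0$, or $n=2$, $s=0$. This proves the first assertion. It also shows that no component vanishes when $g,s>0$.

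If $0<g,s\le1$, then $|T_n|\le|X_{n-1}|\Pi_n/(2k_{n+1})<\Pi_n$. Hence $T_{n-1}>0$ for all $n\ge1$, and $X$ is positive.

\emph{Step 2: dissipation is small above the Kolmogorov length.} Let $X$ be a positive solution, with $s\in[0,1]$. Put $r_n=T_{n+1}/T_n$ and $d_n=D_n/\Pi_n$. For $n\ge1$ the definitions give
\begin{equation}\label{ratio}
D_{n+3}=16r_{n+1}^2D_n,\qquad D_nD_{n+1}D_{n+2}=k_{n+1}^4T_{n+1}^2.
\end{equation}
Let $m\ge2$ and $d_m\le\frac18$. Then $T_{m+1}\ge\frac38\Pi_m$ by \eqref{bal}. Since $T_m,T_{m+2}\le\Pi_m$, we have $r_m\ge\frac38$ and $r_{m+1}\le\frac83$. Also $\Pi_{m+3}\ge\frac12T_{m+2}\ge\frac3{16}r_{m+1}\Pi_m$. Hence
\[
D_{m+2}\ge2D_{m-1},\qquad d_{m+3}\le2^8d_m.
\]
If $2^{-8(j+1)}<8d_m\le2^{-8j}$ with $j\ge0$, this can be applied $j+1$ times, and gives $2^{j+1}D_{m-1}\le\Pi_{m-1}$. Thus $d_{m-1}^8\le8d_m$, an inequality which is trivial when $d_m>\frac18$. Since $\Pi_{n+1}\Pi_{n+2}\ge\frac12T_{n+1}^2$, we conclude from \eqref{ratio} that
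\begin{equation}\label{dn}
d_n^{73}\le Cd_nd_{n+1}d_{n+2}\le Ck_n^4/\Pi_n.
\end{equation}
The first equation gives $g\le2\|X\|+\|X\|^2$. So $\Pi_1\to\infty$ as $g\to\infty$, and $d_1\le\frac12$ for $g\ge g_0$, uniformly in $s$.

\emph{Step 3: proof of} (a). Fix $s>0$. Applying $A^{-1}$ turns the auxiliary problem into a fixed point problem for a compact map on the real sequences in $V$. The bound $\|X\|\le g$ persists when $Q$ is multiplied by a number in $[0,1]$, so the degree is one. By the continuation theorem of Leray and Schauder \cite{LS}, a compact connected set of solutions joins $(0,0)$ to $\{G\}\times V$. By Step 1, its subset $\{X_n<0\}$ is open and closed, hence empty. So its points with $g>0$ are positive.

These sets are bounded in $[0,G]\times D(A)$. Along a sequence $s\to0$ they converge in the Hausdorff metric of $[0,G]\times V$ to a compact connected set $\mathcal C$ of nonnegative steady states. For $g\ge g_0$ the inequality $D_1\le\frac12\|X\|^2$ passes to the limit and excludes the laminar state.

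\emph{Step 4: proof of} (b). Now $s=0$, so $T_1=0$. Let $\varepsilon=\|X\|^2$, and define $M'$ by $k_{M'}^4\le\varepsilon<k_{M'+1}^4$. By \eqref{dn}, $D_n\le C\varepsilon2^{(n-M')/20}$ as long as $n\le M'$ and $\Pi_n\ge\varepsilon/2$. Put $m=M'-M_0$ with a large constant $M_0$. Induction gives
\[
0\le\varepsilon-\Pi_n\le C\varepsilon2^{(n-M')/20}\le\varepsilon/100,\qquad n\le m+1.
\]
Since $T_n=\sum_{j=2}^n(-\frac12)^{n-j}\Pi_j$, we get $T_n\ge\varepsilon/3$ for $2\le n\le m+1$. We also get \eqref{flux} with $M'$ in place of $M$; for $n>m+1$ it follows from $T_n\le\varepsilon$.

Let $h_n=(k_n/\varepsilon)^{1/3}X_n$. The numbers $h_{m-1},h_m,h_{m+1}$ are bounded above because $D_n\le\varepsilon$. Their product is $T_m/\varepsilon\ge\frac13$, so they are also bounded below. Moreover $h_{n+3}/h_n=r_{n+1}$, and $\sum_{n=2}^m|\log r_n|\le C$. Hence $h_n\asymp1$ for $n\le m+1$. Now $\varepsilon=gX_1\asymp g\varepsilon^{1/3}$, so $\varepsilon\asymp g^{3/2}$ and $M'=M+O(1)$.

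For $m+1<n\le M+j$ the upper bound in \eqref{K41} follows from $D_n\le\varepsilon$. The $n$th equation gives $X_{n-2}X_{n-1}\le C\Pi_n^{1/2}$, and \eqref{bal} gives $\Pi_n\le Ck_M^3X_n$. The lower bound follows by induction.

Finally let $n\ge2$. If $D_{n-1}\ge\frac12T_n$, then $8r_n^2T_n\le D_{n+2}\le\Pi_{n+1}=(r_n+\frac12)T_n$, so $r_n<1$. Otherwise \eqref{bal} gives $T_{n-1}\le3T_n$, and then $T_{n+1}\le2T_n$.
\end{proof}

This proves part (1) of Theorem \ref{main}, with $u_e=-i\nu X^e$. The linearization at a steady state is
\[
L=-A+E,\qquad E=2Q(X,\cdot).
\]
The operator $E$ is bounded and has five diagonals, and $L$ has compact resolvent.

\begin{thm}\label{unstable}
For every positive steady state with $g$ sufficiently large, $L$ has a real eigenvalue $\sigma\asymp k_{M(g)}^2$.
\end{thm}

\begin{proof}
The upper bound follows from $\|E\|\le Ck_M^2$. Take any sequence of positive steady states with $g\to\infty$. It suffices to find a subsequence with real eigenvalues $\sigma\ge ck_M^2$ for some $c>0$.

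\emph{Step 1: a limit profile.} Replace $X_n$ by $X_{M+n}/k_M$ and $g$ by $g/k_M^3$. The equations keep their form, eigenvalues are divided by $k_M^2$, and the first shell gets the index $n_0=1-M$. By Theorem \ref{exist}(b), a subsequence converges componentwise to a positive sequence $(X_n)_{n\in\mathbb Z}$ with $D_n\le C$. It satisfies \eqref{bal}, \eqref{ratio} and $T_{n+1}\le2T_n$ for all $n$. For $n\le0$ it satisfies $X_n^2\asymp q^n$ and $|T_n-\bar T|\le C2^{n/20}$ with some $\bar T>0$.

Put $m_n=2X_n^2q^{-n}$. Since $m_{n+3}/m_n=r_{n+1}^2$, the sequence $m_n$ of the limit profile approaches a positive $3$-periodic sequence as $n\to-\infty$. We shall prove in Lemma \ref{mellin} that
\begin{equation}\label{S}
S=\sum_{n\in\mathbb Z}X_n^2(\varphi\zeta)^n\ne0.
\end{equation}
The series converges because $q^{-1}<\sqrt2\varphi<4$. Steps 2 and 3 apply both to the members of the sequence and to the limit, with the same constants.

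\emph{Step 2: phase perturbations.} Let $\sigma>0$ and $y_n=iX_n\theta_n$. Multiply the $n$th equation of $Ly=\sigma y$ by $X_n$ and use \eqref{bal}. The result is the system
\begin{equation}\label{eig}
\theta_{n-1}=\theta_{n+1}-\theta_n-\sigma\tau_n/T_n,\qquad\tau_{n-1}=\tau_n-2\tau_{n+1}-2X_n^2\theta_n\qquad(n>n_0),
\end{equation}
in which the first equation defines $\tau_n$, with the boundary conditions
\begin{equation}\label{bc}
\tau_{n_0}=0,\qquad(\sigma X_{n_0}^2+gX_{n_0})\theta_{n_0}+\sigma\tau_{n_0+1}=0.
\end{equation}
Let $\mathcal F_l=(\varphi^{-l}-(-\varphi)^l)/\sqrt5$, $\mathcal G_l=\im\zeta^l/\im\zeta$, $\xi_+=\varphi$ and $\xi_-=-1/\varphi$. We define two real solutions $(\theta^\pm,\tau^\pm)$ of \eqref{eig} by
\begin{equation}\label{jost}
\theta_n=\xi_\pm^n-\sigma\sum_{j>n}\mathcal F_{j-n}\frac{\tau_j}{T_j},\qquad\tau_n=-2\sum_{j>n}\mathcal G_{j-n}X_j^2\theta_j.
\end{equation}
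For $j>n$ we have $D_j\le\Pi_{n+1}\le3T_n$. So a bound $|\theta_n|\le\varphi^n$ on $n\ge0$ gives $|\tau_n|\le CT_n(\varphi/4)^n$, and the first sum is then $O((\varphi/4)^n)$. For $0\le\sigma\le\sigma_0$, with $\sigma_0$ a small constant, \eqref{jost} is therefore solved on $n\ge0$ by a Neumann series. We extend the solutions to smaller $n$ by \eqref{eig}.

The sequences $\theta^\pm$ are independent because $\varphi/4<1/\varphi$, and $X_n\theta_n^\pm$ decays geometrically as $n\to+\infty$. By dominated convergence, each $\theta_n^\pm,\tau_n^\pm$ is continuous in $\sigma$ and converges along our subsequence.

\emph{Step 3: the minors.} Write $[\alpha,\beta]=\alpha^+\beta^--\alpha^-\beta^+$. Put $\Lambda_n=\sigma q^n$ and
\begin{gather*}
a_n=q^n[\theta_n,\theta_{n+1}],\qquad b_n=\sigma[\tau_n,\tau_{n+1}],\\
e_n=[\theta_n,\tau_n],\qquad e_n'=[\theta_n,\tau_{n+1}],\qquad e_n''=[\theta_{n+1},\tau_n].
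\end{gather*}
By \eqref{eig},
\begin{equation}\label{minors}
\begin{aligned}
qa_{n-1}&=-a_n+\Lambda_ne_n/T_n,\qquad b_{n-1}=2b_n-m_n\Lambda_ne_n,\\
e'_{n-1}&=e_n''-e_n,\qquad e''_{n-1}=e_n-2e_n',\\
e_{n-1}&=e_n''+2e_n'-e_n-2e_{n+1}+m_na_n+2b_n/T_n-m_n\Lambda_ne_n/T_n.
\end{aligned}
\end{equation}
For $W_n(\sigma)=(a_n,b_n,e_n,e_{n+1},e_n',e_n'')$ this has the form
\[
W_{n-1}=\mathcal A_nW_n+\Lambda_ne_nv_n,
\]
where $\mathcal A_n$ and $v_n$ are real, independent of $\sigma$, and bounded for $n_0<n\le0$. Consider the condition
\begin{equation}\label{cone}
\Lambda_n|e_n|>\kappa|W_n|,\qquad\Lambda_n>\Lambda_*,
\end{equation}
where first $\kappa$ and then $\Lambda_*$ is chosen large. Suppose it holds at some $n\le0$. Since $m_n\asymp T_n\asymp1$, the last term in the equation for $e_{n-1}$ dominates. So $e_ne_{n-1}<0$ and $|e_{n-1}|\ge c\Lambda_n|e_n|\ge c'|W_{n-1}|$. Hence \eqref{cone} holds at all smaller indices, and the signs of the $e_n$ alternate.

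The determinant of the conditions \eqref{bc} on our two solutions is
\[
\Delta(\sigma)=(\sigma X_{n_0}^2+gX_{n_0})e_{n_0}-b_{n_0}.
\]
Its positive zeros are eigenvalues of $L$. If \eqref{cone} holds at $n_0$, then $\Delta$ has the sign of $e_{n_0}$.

\emph{Step 4: asymptotics for the limit profile.} Put $\mu=-\varphi\zeta$. The matrix $\mathcal A_n$ is block triangular with constant diagonal blocks. These are $-1/q$, $2$, and a $4\times4$ block with eigenvalues $\mu,\mu^*,\zeta/\varphi,\zeta^*/\varphi$. As $|\mu|>2>1/q$,
\[
\|\mathcal A_{n+1}\cdots\mathcal A_j\|\le C|\mu|^{j-n},\qquad n\le j\le0.
\]
At $\sigma=0$ the formulas \eqref{jost} hold for all $n$. As $n\to-\infty$, they give $\tau_n^-=O((q/\varphi)^n)$ and $\tau_n^+=-2\im(S\zeta^{-n})/\im\zeta+o(|\zeta|^{-n})$. Hence
\[
W_n^0:=W_n(0)=\re(\mu^{-n}\mathsf W^0)+o(|\mu|^{-n}),
\]
where $\mathsf W^0$ is a constant complex vector with $\mathcal A_n\mathsf W^0=\mu\mathsf W^0$. Its third component $\mathsf e^0$ is nonzero by \eqref{S}. For $l\ge1$ define
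\[
W_n^l=\sum_{j=n+1}^0q^{l(j-n)}e_j^{l-1}\mathcal A_{n+1}\cdots\mathcal A_{j-1}v_j,
\]
where $e_j^{l-1}$ is the third component of $W_j^{l-1}$. Then $\sum_l\Lambda_n^lW_n^l$ is the solution of \eqref{minors} which equals $W_0(0)$ at $n=0$. By induction, $|W_n^l|\le C^{l+1}q^{l^2/2}|\mu|^{-n}$.

Let $\bar{\mathcal A}_n,\bar v_n$ be the $3$-periodic limits of $\mathcal A_n,v_n$. Induction and dominated convergence give $W_n^l=\re(\mu^{-n}\mathsf W_n^l)+o(|\mu|^{-n})$, where
\[
\mathsf W_n^l=\sum_{j>n}(q^l/\mu)^{j-n}\mathsf e_j^{l-1}\bar{\mathcal A}_{n+1}\cdots\bar{\mathcal A}_{j-1}\bar v_j,\qquad|\mathsf W_n^l|\le C^{l+1}q^{l^2/2}.
\]
The functions $\mathsf W_n(\Lambda)=\sum_l\Lambda^l\mathsf W_n^l$ are entire of order zero and $3$-periodic in $n$. They satisfy
\begin{equation}\label{floq}
\mu\mathsf W_{n-1}(\Lambda/q)=\bar{\mathcal A}_n\mathsf W_n(\Lambda)+\Lambda\mathsf e_n(\Lambda)\bar v_n.
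\end{equation}
Our bounds are linear in the value at $n=0$, and $W_0(\sigma)\to W_0(0)$ as $\sigma\to0$. So for each fixed $\Lambda>0$,
\begin{equation}\label{asym}
W_n(\Lambda q^{-n})=\re\big(\mu^{-n}\mathsf W_n(\Lambda)\big)+o(|\mu|^{-n}),\qquad n\to-\infty.
\end{equation}

\emph{Step 5: reaching the condition \eqref{cone}.} We claim that, for some index $j$ and some $\Lambda>0$,
\begin{equation}\label{claim}
\Lambda|\mathsf e_j(\Lambda)|>\max(2\kappa,\Lambda_*)\,|\mathsf W_j(\Lambda)|.
\end{equation}
Otherwise \eqref{floq} gives $|\mathsf W_{n-1}(\Lambda/q)|\le C|\mathsf W_n(\Lambda)|$ for all $n$ and $\Lambda>0$. Each $\mathsf W_n$ then grows at most polynomially on the positive axis. An entire function of order less than $\frac12$ with this property is a polynomial, by the Phragm\'en--Lindel\"of principle.

Let $d\ge0$ be the largest degree of the $\mathsf e_n$, and write
\[
(q^{d+1}/\mu)^n\mathsf W_n^{d+1}=(a_n,b_n,0,0,e_n',e_n''),\qquad\eta_n=(q^{d+1}/\mu)^n\mathsf e_n^d.
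\]
These sequences satisfy the periodic limit of \eqref{minors}, with $\Lambda_ne_n$ replaced by $\eta_n$ and the remaining terms $e_{n-1},e_n,e_{n+1}$ replaced by zero. The shift $n\mapsto n-6$ multiplies them by $\mu^6q^{-6(d+1)}$. This number is not real, because $\zeta^6=5\zeta+2$.

Now $e'_{n-2}=-2e'_n$, so the same shift multiplies $e'$ by $-8$. Hence $e'=e''=0$. The last equation of \eqref{minors} becomes $m_n\eta_n=\bar Tm_na_n+2b_n$. The first two then give $b_{n-1}=-\bar Tm_na_n$ and
\[
qm_na_{n-1}=2b_n/\bar T=-2m_{n+1}a_{n+1}.
\]
This recurrence also has a real multiplier, so $a=0$. Then $\eta=0$, which contradicts the choice of $d$.

\emph{Step 6: the sign change.} Fix $j,\Lambda$ as in \eqref{claim}; in particular $\Lambda>\Lambda_*$. The argument of $\mu^6$ lies in $(0,\pi/2)$. So there are arbitrarily negative $n_\pm\equiv j\pmod6$ with
\[
\pm\re\big(\mu^{-n_\pm}\mathsf e_j(\Lambda)\big)\ge\tfrac12|\mu^{-n_\pm}\mathsf e_j(\Lambda)|.
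\]
By \eqref{asym} we can fix them so that $\sigma_\pm=\Lambda q^{-n_\pm}<\sigma_0$, the vectors $W_{n_\pm}(\sigma_\pm)$ satisfy \eqref{cone}, and $\pm e_{n_\pm}(\sigma_\pm)>0$. These strict inequalities also hold for all late members of the subsequence. Since $n_+$ and $n_-$ have the same parity, Step 3 gives $\Delta(\sigma_+)\Delta(\sigma_-)<0$. Thus there is an eigenvalue between $\sigma_+$ and $\sigma_-$.
\end{proof}

The following lemma completes this proof, and with it part (2) of Theorem \ref{main}.

\begin{lem}\label{mellin}
The limit profile satisfies \eqref{S}.
\end{lem}

\begin{proof}
We have $S=\sum D_nz^n$ with $z=\varphi\zeta/4$. We use only \eqref{bal} and the first identity in \eqref{ratio}. These are homogeneous and invariant under shifts of the index. So we may assume that $\bar T=1$, that $T_n\ge\frac12$ for $n\le0$, and that $T_1<\frac12$.

Let $\Sigma_n=\sum_{j\le n}D_j$. Then $\Sigma_n=(1-T_{n+1})+\frac12(1-T_n)$, and hence
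\begin{equation}\label{Tn}
1-T_{n+1}=D_n+\tfrac12D_{n-1}+\tfrac34D_{n-2}+\tfrac58D_{n-3}+\cdots\in\big(0,\,D_n+\tfrac34\Sigma_{n-1}\big].
\end{equation}
Let $t=\min_{n\le-1}T_n$. We have $\Sigma_0\le\frac54$ and $D_1<T_0$. So \eqref{ratio} gives $\Sigma_{-3}\le5/(64t^2)$ and $D_{-2}\le T_{-1}^2/8$. According as the minimum is attained at $n=-1$ or earlier, \eqref{Tn} gives
\[
1\le t+\frac{t^2}8+\frac{15}{256t^2}\qquad\text{or}\qquad1\le t+\frac5{64t^2}.
\]
Both right sides are convex, and are less than $1$ at $t=\frac12$ and $t=\frac45$. Therefore $t>\frac45$. It follows that
\[
\Sigma_{-3}\le\tfrac18,\qquad\Sigma_{-2}\le\tfrac14,\qquad\Sigma_{-1}\le\tfrac35,\qquad T_n\ge\tfrac78\quad(n\le-2).
\]
By \eqref{ratio} we then have $\Sigma_n\le\Sigma_{n+3}/12$ for $n\le-4$. Also $D_0>0.15$ by \eqref{bal}, and
\[
16r_1^2D_0=D_3<\tfrac12(T_3+T_2)<\tfrac14(3r_1+1)T_1.
\]
Thus $19.2r_1^2<3r_1+1$, so $r_1<\frac13$ and $T_2<\frac16$.

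Put $B_n=D_n-D_{n+3}/16=D_n(1-r_{n+1}^2)$ and $c_n=\re z^n$. Since $\sum B_nz^n=(1-z^{-3}/16)S$, it suffices to show that $\sum c_nB_n>0$. We have $1.74<|z|^{-1}<1.75$ and
\[
(c_{-4},\dots,c_3)=\Big(\frac8{\varphi^4},\ -\frac{20}{\varphi^3},\ -\frac6{\varphi^2},\ \frac1\varphi,\ 1,\ \frac\varphi8,\ -\frac{6\varphi^2}{64},\ -\frac{20\varphi^3}{512}\Big).
\]
For $n\le-4$ we have $T_{n+1},T_{n+2}\in[1-\Sigma_{n+1},1]$, so $|B_n|\le\frac52\Sigma_n\Sigma_{n+1}$. Therefore
\[
\sum_{n\le-4}|c_nB_n|\le\frac{1.17}{64}+\frac52\Big(\frac{1.75^5}{48\cdot20}+\frac{1.75^6}{96\cdot48}+\frac{1.75^7}{240\cdot96}\Big)\Big(1-\frac{1.75^3}{144}\Big)^{-1}<0.09.
\]
Next,
\[
B_{-3}=\frac{D_0}{16}\Big(\frac{T_{-2}^2}{T_{-1}^2}-1\Big)\le\frac{9D_0}{256},\qquad B_{-2}=\frac{D_1}{16}\Big(\frac{T_{-1}^2}{T_0^2}-1\Big)\le\frac{4T_{-1}^2-1}{32}.
\]
Finally, $c_n-c_{n-3}/16\ge-0.29$ for $n\ge2$. With \eqref{bal} we obtain
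\begin{align*}
\sum_{n\ge-3}c_nB_n&\ge0.61D_{-1}+0.83D_0+0.2D_1-0.29\Pi_2-0.072(4T_{-1}^2-1)\\
&=0.305T_{-2}+\big[0.72T_{-1}-0.072(4T_{-1}^2-1)\big]\\
&\qquad-0.095T_0-0.875T_1-0.49T_2\\
&\ge0.266+0.463-0.095-0.438-0.082>0.11.
\end{align*}
Hence $\sum c_nB_n>0.02$.
\end{proof}

\subsection{Internal stabilization of the linearized system}
We need a quantitative version of the Brunovsk\'y form.

\begin{lem}\label{brun}
Let $1\le\omega_1\le\dots\le\omega_I$. Let $\mathsf H$ be a linear operator on $\mathbb C^I$ with $\mathsf H_{ij}=0$ for $j>i+2$ and $\sum_j|\mathsf H_{ij}|\le C_0\omega_i$. Suppose that each $\mathsf H_{i,i+2}$ is a real number of modulus at least $\omega_i/C_0$. Then there is a linear $F$, with range in the last two coordinates, such that
\[
\|F\|\le\omega_IC^I,\qquad\|e^{t(\mathsf H+F)}\|\le C^Ie^{-t}.
\]
Here $C$ depends only on $C_0$.
\end{lem}

\begin{proof}
The case $I\le2$ is trivial. Let $\pi_i$ be the coordinate maps. Put $\ell_1=\pi_1$, $\ell_2=\pi_2$, and $\ell_{i+2}=\ell_i(\mathsf H/\omega_i+2)$ for $i\le I$. By induction, $\ell_i$ involves only the first $i$ coordinates, and $\|\ell_i\|\le C^i$. Conversely,
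\[
\mathsf H_{i,i+2}\pi_{i+2}=\pi_i\mathsf H-\sum_{j\le i+1}\mathsf H_{ij}\pi_j,\qquad\ell_j\mathsf H=\omega_j(\ell_{j+2}-2\ell_j).
\]
Since $\omega_j\le\omega_i$ for $j\le i$, induction gives $\pi_i=\sum_{j\le i}c_{ij}\ell_j$ with $\sum_j|c_{ij}|\le C^i$. So $\ell=(\ell_1,\dots,\ell_I)$ is triangular, and $\|\ell^{\pm1}\|\le C^I$. Take
\[
F=-\ell^{-1}(0,\dots,0,\omega_{I-1}\ell_{I+1},\omega_I\ell_{I+2}).
\]
In the variables $\xi=\ell y$ the closed loop system is $\dot\xi_i=\omega_i(\xi_{i+2}-2\xi_i)$, with $\xi_{I+1}=\xi_{I+2}=0$. Hence $e^t\max_i|\xi_i|$ is nonincreasing.
\end{proof}

For a positive steady state with $g\ge g_0$, let $K=K(g)=M(g)+M_1$. We fix the constant $M_1$ so that $E$ has norm at most $k_K^2/4$ on $H$ and on $V$. For $2\le N\le K$ define $|y|_*=|(p_ny_n)_n|$, where $p_n=1$ for $n<N-1$ and
\[
\log_2p_n=\tfrac16\big[(K-N+1)^2-(K-n)_+^2\big],\qquad n\ge N-1.
\]

\begin{thm}\label{linear}
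There is a bounded linear operator $F$ on $H$, with range in the shells $\max(1,N-3),\dots,N$, such that
\[
|Fy|\le g^C|y|_*,\qquad|e^{t(L+F)}y|_*\le g^Ce^{-t}|y|_*.
\]
\end{thm}

\begin{proof}
The entries of $L$ which link $\{n\le N-2\}$ with $\{n\ge N-1\}$ lie in controlled rows. We cancel them by feedback and treat the two parts separately. For the first part, Lemma \ref{brun} applies with $\omega_n=k_K^2q^{K-n}\ge k_n^2$. This follows from \eqref{K41}, since $L_{n,n+2}=-k_{n+1}X_{n+1}$.

Split the second part into $y^{(1)}=(y_{N-1},\dots,y_K)$ and $y^{(2)}=(y_n)_{n>K}$, and write the operators in block form. The map
\[
\Phi\mapsto\int_0^\infty e^{sA_{11}}\big(\Phi E_{22}-E_{11}\Phi+\Phi E_{21}\Phi-E_{12}\big)e^{-sA_{22}}\,ds
\]
is a contraction of $\{\|\Phi\|\le1\}$, because $k_{K+1}^2-k_K^2\ge12\|E\|$. Its fixed point satisfies $\Phi L_{22}=(L_{11}-\Phi E_{21})\Phi+E_{12}$. So $z=y^{(1)}-\Phi y^{(2)}$ obeys
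\[
\dot z=(L_{11}-\Phi E_{21})z+U,\qquad\dot y^{(2)}=(L_{22}+E_{21}\Phi)y^{(2)}+E_{21}z.
\]

Let $\mathsf H_{nj}=p_n(L_{11}-\Phi E_{21})_{nj}/p_j$. We have $p_n/p_{n-2}=q^{-(K-n+1)}$ for $N<n\le K$. The only nonzero columns of $E_{21}$ are $K-1$ and $K$, where $p_j\asymp\max p$. By \eqref{K41}, the row sums of $|\mathsf H_{nj}|$ are at most $Ck_K^2$, and
\[
\mathsf H_{n,n-2}=\tfrac12k_{n-1}X_{n-1}\,p_n/p_{n-2}\asymp k_K^2.
\]
Apply Lemma \ref{brun} with the shells in reverse order and all $\omega_i=k_K^2$. It stabilizes $z$ from the shells $N-1,N$, with constants $C^K\le g^C$ in the norm $|\cdot|_*$. The semigroup of $L_{22}+E_{21}\Phi$ has norm at most $e^{-3k_K^2t}$. In the norm $|\cdot|_*$ we have $\|\Phi\|\le1$ and $\|E_{21}\|\le Ck_K^2$. The theorem follows.
\end{proof}

\begin{lem}\label{low}
Every nonnegative steady state with $g\le g_0$ has a linear feedback $F:H\to H_2$ with $\|F\|\le C$ and $\|e^{t(L+F)}\|\le Ce^{-t/C}$.
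\end{lem}

\begin{proof}
For a positive state the last proof applies with $N=2$ and $K$ large, with constants depending on the state. For a laminar state take $F=-P_2E$. Then $L+F$ differs from $-A$ only in the entry $(3,2)$, so it is exponentially stable. Exponential stability persists under small bounded perturbations, and the states in question form a compact subset of $V$. So the constants can be chosen uniformly.
\end{proof}

\subsection{Internal stabilization of the nonlinear system}
From now on $G$ is large, $M=M(G)$, $2\le N\le M$, and
\[
\Gamma=2^{(M-N)^2/6}.
\]
To each $(g,X)\in\mathcal C$ we attach a feedback $F_X:H\to H_N$ and a norm $|\cdot|_X$. If $g\ge g_0$, these are the ones of Theorem \ref{linear}, with $\min(N,K(g))$ in place of $N$. If $g<g_0$, we use Lemma \ref{low} and the norm $|\cdot|$.

Changing $n$, $K$ or $N$ by one changes $\log p_n$ by $O(M)$. So there is a number $R=G^C$ such that
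\begin{equation}\label{R}
\begin{gathered}
|y|\le|y|_X\le R\Gamma|y|,\qquad|F_Xy|\le R|y|_X,\qquad|Q(v,y)|_X\le R\|v\||y|_X,\\
|y|_X\le R|y|_{X'}\quad\text{if }(g',X')\in\mathcal C\text{ and }|g-g'|\le1.
\end{gathered}
\end{equation}
On a time interval starting at $t_0$, put
\[
\mathcal N(y)=\sup|y|_X+\Big(\int|y|_X^2\Big)^{1/2}+\Big(\int\|y\|^2\Big)^{1/2}.
\]
After increasing the exponent in $R$, every solution of $\dot y=(L+F_X)y+h$ satisfies
\begin{equation}\label{linest}
\mathcal N(y)\le R\Big[|y(t_0)|_X+\Big(\int|h|_X^2\Big)^{1/2}\Big].
\end{equation}
Indeed, Duhamel's formula bounds the first two terms of $\mathcal N$, and the energy identity in $H$ then bounds the third. We fix $R$ and set $\eta=1/(8R^2)$.

\begin{prop}\label{track}
Let $(g,X)\in\mathcal C$. Let $\bar x$ solve \eqref{model} with a control $\bar U$ and $w=0$, and suppose $\|\bar x(t)-X\|\le\eta$. Let $x$ solve \eqref{model} with $U=\bar U+F_Xy$, where $y=x-\bar x$. On any interval starting at $t_0$ on which $|y|_X\le\eta$,
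\[
\mathcal N(y)\le2R\big(|y(t_0)|_X+R\Gamma\|w\|_{L^2}\big).
\]
\end{prop}

\begin{proof}
On bounded subintervals apply \eqref{linest} with $h=2Q(\bar x-X,y)+Q(y)+w$. By \eqref{R}, the first two terms of $h$ contribute at most $3R^2\eta\,\mathcal N(y)\le\frac12\mathcal N(y)$.
\end{proof}

The neighbourhood $\{|y|_X\le\eta\}$ may be as thin as $\eta/\Gamma$. Moving along $\mathcal C$ in steps of that size would destroy the sharp exponent. The next two lemmas show that polynomially many steps are enough.

\begin{lem}\label{transfer}
There is $C_1$ with the following property. Let $(g,X),(g',X')\in\mathcal C$, with $g\ge g_0$ and $\|X-X'\|\le\rho\le G^{-C_1}$, and let $K=K(g)$. Then \eqref{model} with $w=0$ has a solution $\bar x$ on $\mathbb R$, with $\bar U(t)\in H_2$ and $|\bar U|\le G^C$, such that for $t\ge0$
\[
\|\bar x(-t)-X'\|+\|\bar x(t)-X\|\le G^C\rho\,e^{-t/K}.
\]
\end{lem}

\begin{proof}
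In this proof $Q$ is extended complex bilinearly from real sequences. Put $Z=X-X'$, $\chi(t)=(1+e^{-t/K})^{-1}$ and $Y=X'+\chi Z$. On the strip $|\im t|<K$ we have $|\chi|\le1$ and $|\chi(1-\chi)|\le\vartheta(t):=e^{-|\re t|/K}$. The function $\bar x=Y+v$ satisfies the uncontrolled equations $n\ge3$ if, in those shells,
\begin{equation}\label{v}
\dot v+Av=2Q(Y,v)+Q(v)+h,\qquad h=-\chi(1-\chi)\big(Z/K+Q(Z)\big).
\end{equation}
Here $\|h\|\le2\rho\vartheta$.

Set $v_{K-1}=v_K=0$. The equations with $n>K$ then involve only $\tilde v=(I-P_K)v$. We solve them in the form
\[
\tilde v(t)=\int_0^\infty e^{-sA}(I-P_K)\big[2Q(Y,\tilde v)+Q(\tilde v)+h\big](t-s)\,ds.
\]
By \eqref{Q} and the choice of $K$, this is a contraction on the holomorphic $V$-valued functions on the strip with $\|\tilde v\|\le\rho\vartheta$.

For $n=K,K-1,\dots,3$ we use the $n$th equation of \eqref{v} to define $v_{n-2}$. By \eqref{K41}, $X_j\asymp X_n\ge ck_n$ for $|j-n|\le2$. As long as $v$ is small, that equation reads
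\[
\tfrac12k_{n-1}(Y_{n-1}+v_{n-1})v_{n-2}=\dot v_n+k_n^2v_n-h_n+O\Big(k_nX_n\max_{n-1\le j\le n+2}|v_j|\Big).
\]
We bound $\dot v_n$ by Cauchy's inequality on discs of radius one. By induction, $v_n$ is holomorphic on $|\im t|<n$, with $|v_n|\le C^{K-n}\rho\vartheta$. The required smallness holds if $C_1$ is large. All these functions are real on the real axis. The first two equations of \eqref{model} now define $\bar U$, and Cauchy's inequality bounds it.
\end{proof}

\begin{lem}\label{chain}
For $0<\rho<1$ there are points $(g_j,X^j)\in\mathcal C$, $0\le j\le J\le(G/\rho)^C$, leading from $(0,0)$ to $(G,X^e)$, with $\|X^j-X^{j-1}\|+|g_j-g_{j-1}|\le\rho$.
\end{lem}

\begin{proof}
For two points of $\mathcal C$, the difference $y=X-X'$ satisfies
\[
Ay=Q(X+X',y)+(g-g')\phi_1.
\]
If $k_n^2\ge C\|X+X'\|$, then \eqref{Q} gives $|Ay|\le G^C|P_ny|+2|g-g'|$. When $g,g'\le g_0$, we can take for $n$ a constant $n_1\ge2$.

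When $g,g'\ge g_0$ and $|g-g'|\le1$, we can take $n=M(g)+O(1)$. For $j\le n$, \eqref{K41} allows us to solve the $j$th equation for $y_{j+2}$ with bounded coefficients. So $|P_ny|\le C^n(|P_2y|+|g-g'|)$.

Thus $\|X-X'\|\le G^C(|P_{n_1}y|+|g-g'|)$ whenever $g$ and $g'$ lie on the same side of $g_0$. Hence $\mathcal C$ is covered by $(G/\rho)^C$ open balls of radius $\rho/2$ centred in $\mathcal C$. Since $\mathcal C$ is connected, the chain can be formed from the centres and the two end points.
\end{proof}

\section{$H^\infty$ stabilization}
In this section $L$ is the linearization at $X^e$, and the levels refer to \eqref{model}. The two theorems below give parts (3) and (4) of Theorem \ref{main}.

\subsection{Robust stabilization of the linearized system}
The lower bound has the same proof for both systems, so we give it once.

\begin{thm}\label{lower}
We have $\min(\gamma_N^{\rm lin},\gamma_N)\ge G^{-C}\Gamma^2$. For the linearized system, the feedback $U=F_{X^e}y$ attains the level $G^C\Gamma^2$.
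\end{thm}

\begin{proof}
The second assertion follows from \eqref{R} and \eqref{linest}.

Let $\sigma\asymp k_M^2$ be the eigenvalue of Theorem \ref{unstable}. Choose $\psi\in D(A)$ with $L^*\psi=\sigma\psi$ and $|\psi|=1$, and put $s_n=\max_{j\le n}|\psi_j|$. From $(\sigma+A)\psi=E^*\psi$ and \eqref{K41} we get $s_n\le Cq^{M-n}s_{n+2}$ for $n\le M$. Iteration gives $s_N\le C^Mq^{(M-N)^2/4}$, and hence
\[
|P_N\psi|\le\kappa_0:=G^C/\Gamma.
\]
Let $y=x-X^e$ and $\alpha=(y,\psi)$. Then
\[
\dot\alpha=\sigma\alpha+(U+w+Q(y),\psi),
\]
where $Q(y)$ is absent in the linearized case.

Put $m(s)=e^{-\sigma s}(1-s/T)$ on $[0,T]$, and $\bar m=\|m\|_{L^2}$. Fix $T$ so large that $1/(T\sqrt{2\sigma})\le\kappa_0\bar m$. Integration by parts on $[t_0,t_0+T]$, with $s=t-t_0$, gives
\[
\alpha(t_0)+\int m\,(w,\psi)\,dt=\frac1T\int e^{-\sigma s}\alpha\,dt-\int m\,(U+Q(y),\psi)\,dt.
\]
On this interval take $w=\pm\varepsilon m\psi/\bar m$, with the sign of $\alpha(t_0)$. If $\mathcal J$ is the integral of $|y|^2+|U|^2$ over the interval, then
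\[
\varepsilon\le2\kappa_0\mathcal J^{1/2}+C\|\psi\|\mathcal J/\bar m.
\]
For $\varepsilon$ small enough, independently of $t_0$, $y$ and $U$, this forces $\mathcal J\ge\varepsilon^2/(9\kappa_0^2)$.

Now fix a controller attaining $\gamma$, and an initial state. Use such a disturbance on $n$ consecutive intervals, and $w=0$ afterwards. The signs can be chosen one after another, because the controller does not anticipate. Then \eqref{hinf} gives $n\varepsilon^2/(9\kappa_0^2)\le\gamma n\varepsilon^2+\beta$. Letting $n\to\infty$, we get $\gamma\ge1/(9\kappa_0^2)$.
\end{proof}

\subsection{Robust stabilization of the nonlinear system}

\begin{thm}\label{global}
There is a switching state feedback, with $U(t)\in H_N$ and $|U(t)|\le G^C$, such that for all $x^0\in H$ and $w\in L^2(0,\infty;H)$ we have $x(t)\to X^e$ and
\[
\int_0^\infty\big(|x-X^e|^2+|U|^2\big)\,dt\le G^C\Gamma^2\,\mathcal E,\qquad\mathcal E=|x^0-X^e|^2+\int_0^\infty|w|^2\,dt.
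\]
If $\mathcal E\le G^{-C}\Gamma^{-2}$, then $U=F_{X^e}(x-X^e)$ at all times.
\end{thm}

\begin{proof}
\emph{Step 1: reference trajectories.} Put $\eta_0=\eta/(8R)$ and $T=G+(64R^3)^2$. Take the chain of Lemma \ref{chain} with $\rho=G^{-C_2}$, where $C_2$ is a large constant. Then $J\le G^C$.

For $1\le j\le J$ define a controlled trajectory $(\bar x^j,\bar U^j)$ on $[0,T]$ as follows. If the force $g$ of $X^j$ is at least the threshold of Theorem \ref{exist}, take the solution of Lemma \ref{transfer} from $X^{j-1}$ to $X^j$, delayed by $T/2$. Otherwise take $\bar x^j=X^j$ and $\bar U^j=(g-G)\phi_1$. Also put $\bar x^0=0$, $X^{J+1}=\bar x^{J+1}=X^e$ and $\bar U^{J+1}=0$.

Write $F_j$ and $|\cdot|_j$ for the feedback and norm attached to $X^j$. For large $C_2$ and $G$,
\begin{equation}\label{match}
\|\bar x^j(t)-X^j\|\le\eta,\qquad|\bar x^j(0)-\bar x^{j-1}(T)|_j\le\eta_0/2,\qquad1\le j\le J+1.
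\end{equation}
To see the second bound, note that the ends of each transfer are within $e^{-T/(2K(G))}$ of their steady states. This is far smaller than $\eta_0/(R\Gamma)$, since $\log\Gamma=O(\log^2G)$. A jump of size $\rho$ occurs only when $|\cdot|_j=|\cdot|$.

\emph{Step 2: the feedback.} The controller has modes $0,1,\dots,J+1$, and starts in mode $J+1$.
\begin{itemize}
\item In mode $0$ it applies $U=-G\phi_1$ until $|x|\le\eta_0/2$, and then passes to mode $1$.
\item In mode $j\ge1$ it applies $U=\bar U^j+F_jy$, where $y=x-\bar x^j$ and time is counted from the start of the mode. If $j\le J$, it passes to mode $j+1$ after time $T$.
\item As soon as $|y|_j\ge\eta$ in a mode $j\ge1$, it passes to mode $0$. We call this a reset.
\end{itemize}
In mode $0$, \eqref{Q} gives $\frac d{dt}|x|^2+|x|^2\le|w|^2$. Over a stay in that mode beginning at $t_0$ we therefore have
\begin{equation}\label{free}
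\int|x|^2\,dt\le|x(t_0)|^2+\int|w|^2\,dt.
\end{equation}
In particular, each such stay is finite.

\emph{Step 3: the number of resets.} Let $\delta=\eta_0/(8R^3\Gamma)$. We claim that $\|w\|_{L^2}\ge\delta$ on the interval between an exit from mode $0$ and the next reset.

Suppose not. At the start of mode $1$ we have $|y|_1\le\eta_0$, by \eqref{match} and because $|\cdot|_1=|\cdot|$. If $|y|_j\le\eta_0$ at the start of mode $j$, then Proposition \ref{track} gives $\mathcal N(y)\le4R\eta_0=\eta/2$. So there is no reset in that mode. If $j\le J$, the same bound provides a time in the mode at which $|y|_j\le\eta T^{-1/2}$. Apply the proposition again from that time, and use \eqref{R}. At the end of the mode we find
\[
|x-\bar x^j(T)|_{j+1}\le2R^2\big(\eta T^{-1/2}+R\Gamma\delta\big)\le\eta_0/2.
\]
By \eqref{match}, $|y|_{j+1}\le\eta_0$ at the start of the next mode. By induction no reset occurs, which proves the claim.

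So the number $n_r$ of resets is at most $1+\mathcal E/\delta^2$, and the closed loop solution is global. By Proposition \ref{track}, a first reset can occur only if
\[
\eta\le2R^2\Gamma\big(|x^0-X^e|+\|w\|_{L^2}\big).
\]
This proves the last assertion of the theorem. It also gives $n_r\le G^C\Gamma^2\mathcal E$ in all cases.

\emph{Step 4: the cost.} In every mode $|U|\le G^C$, and in the modes $j\ge1$ also $|x|\le G^C$.

In mode $0$ we have $|x|\ge\eta_0/2$, so the running cost is at most $G^C|x|^2$. Each stay there begins with $|x|\le G^C$, except possibly one at $t=0$. By \eqref{free}, mode $0$ costs at most $G^C(n_r+\mathcal E)$ in total.

The modes $1,\dots,J$ last at most $JT\le G^C$ after each reset. They cost at most $G^Cn_r$ in total.

By Proposition \ref{track}, a stay in mode $J+1$ beginning at $t_0$ costs at most
\[
G^C\Big(|y(t_0)|_{J+1}^2+\Gamma^2\int|w|^2\,dt\Big),
\]
where the integral is taken over that stay. Here $|y(t_0)|_{J+1}\le\eta$, and also $|y(0)|_{J+1}\le R\Gamma|x^0-X^e|$. Adding the three contributions gives the required inequality.

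Since there are finitely many resets, the controller eventually remains in mode $J+1$. There $y$ is square integrable. So Proposition \ref{track} can be applied on $[t_0,\infty)$ with both $|y(t_0)|$ and $\|w\|_{L^2(t_0,\infty)}$ arbitrarily small. Hence $x(t)\to X^e$.
\end{proof}

\end{document}
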